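\documentclass{article}

\usepackage[margin=1.4in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}[1]{\mathcal{I}(#1)}
\newcommand{\wfl}{\operatorname{WFL}}
\newcommand{\la}{\leftarrow}

\title{\bf Online Learning of Facility Locations:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper we give a short proof of the main result of Pasteris, He, Vitale, Wang and Herbster on the online learning of facility locations. That result says that, over $T$ trials with $N$ sites and bounded costs, an efficient learner can keep its expected loss within a factor $\mathcal{O}(\ln T)$ of the loss of any fixed set $X^*$ of sites, up to an additive term $\mathcal{O}(|X^*|\ln(T)\sqrt{T\ln N})$. We obtain it from a single Winnow-style update, whose analysis takes about a page and relies on no outside theorem. The argument also proves more: the additive term drops to $\mathcal{O}(|X^*|\ln(T)\ln(N))$, each trial takes linear time, and the learner need not know $T$.
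\end{abstract}

\section{Introduction}

In this paper we revisit the Facility location game of Pasteris, He, Vitale, Wang and Herbster~\cite{PHVWH}. On each trial a learner opens some of $N$ sites before seeing any costs. It then pays the ``opening cost'' of every open site, together with the smallest ``connection cost'' between an open site and that trial's user. Both kinds of cost may change arbitrarily between trials, and no metric is assumed. The main result of~\cite{PHVWH} is that a learner running in quasi-linear time can compete with every fixed set of sites, up to a logarithmic factor and a sublinear additive term.

We prove this result with a different, simpler algorithm. Each site has a weight, and is opened with probability equal to that weight, capped at one. After the trial, the weight is raised according to what the site would have saved the user and lowered according to its opening cost. The analysis rests on two observations. No weight ever exceeds two, which bounds the connection costs. The total weight is never negative, which bounds the opening costs.

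\subsection{Related Work}

The only earlier proof that we know of is the original one~\cite{PHVWH}. It first assumes that the size of the comparator set is known, bounds the expected loss by a convex function on the simplex, and runs the Exponentiated gradient method~\cite{KW} on that function. It then adds dummy sites, so that an upper bound on the size suffices. Finally it removes that bound with a doubling trick. A general theory of transformations between games links these stages. We need none of the stages: our weights are not normalised, so the number of open sites adjusts itself. We do keep two devices from~\cite{PHVWH}. One is to replace an empty selection by site $1$ and charge it the largest possible cost of a single site. The other is to decompose a connection cost into levels.

The pattern of our proof is that of Littlestone's analysis of ``Winnow''~\cite{Littlestone}, which controls promotions by a cap on each weight and demotions by the total weight. Alon et al.~\cite{AAABN} used multiplicative promotions for online set cover, and Berman and DasGupta~\cite{BD} gave a randomised winnowing algorithm for that problem. The latter split an expected cost at a logarithmic threshold, beyond which an element is unlikely to be uncovered. Our Equation~\eqref{level} is a step of the same kind.

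Multiplicative weights with independent sampling also underlie algorithms for set cover and non-metric facility location in random order~\cite{GKL21,GKL23,GMR}. In particular, Gupta, Molinaro and Russo~\cite{GMR} use a constant learning rate to avoid a square-root regret term, as we do. In all of these covering problems the prices are fixed, purchases are permanent, and a request is seen before it has to be served. None of this holds in the Facility location game.

The savings $\max\{0,r-d_i\}$ in our update have the form of the usual dual variables for facility location~\cite{JV}. Fotakis, Piliouras and Skoulakis~\cite{FPS} use such variables as subgradients for the online learning of $k$ centres in a metric space. They compute them from a fractional solution, whereas we use the connection cost of the set actually drawn. Lastly, the follow-up work~\cite{PRVC} studies a related reward-maximisation problem with bandit feedback.

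\subsection{Structure of the Paper}

Section~\ref{problem} states the game, the bound of~\cite{PHVWH} and our stronger bound. Section~\ref{algsec} presents the algorithm and Section~\ref{conc} concludes. Appendix~\ref{analysis} states the three theorems that make up the analysis, and Appendix~\ref{proofs} proves them.

\subsection{Definitions}

We write $[n]:=\{1,\ldots,n\}$. Vectors are set in bold, $x_i$ is the $i$-th component of $\bs{x}$, and $\bs{x}\cdot\bs{y}$ is the inner product. The indicator $\ind{\pi}$ equals $1$ when the predicate $\pi$ holds and $0$ otherwise. As in~\cite{PHVWH}, running times count an arithmetic operation, an exponential, or a uniform draw from $[0,1]$ as one step.

\section{Problem Description and Result}\label{problem}

The game has $N$ sites and known cost bounds $C,D\geq0$. We assume $C+D>0$, since otherwise every loss is zero. Let $\mathcal{X}$ be the family of non-empty subsets of $[N]$. Each trial $t=1,\ldots,T$ has three steps:
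\begin{enumerate}
\item Nature secretly fixes opening costs $\bs{c}^t\in[0,C]^N$ and connection costs $\bs{d}^t\in[0,D]^N$.
\item Learner picks a set $X^t\in\mathcal{X}$, possibly at random.
\item Learner sees both cost vectors and pays $\ell^t(X^t)$, where
$$\ell^t(X):=\sum_{i\in X}c^t_i+\min_{i\in X}d^t_i\,.$$
\end{enumerate}
As in the analysis of~\cite{PHVWH}, the costs form an arbitrary fixed sequence and expectations are over Learner's randomness.

The main result of~\cite{PHVWH} (Equation (1) and Theorem D.9 of the arXiv version) is that Learner has an algorithm, using time $\mathcal{O}(N\ln(N)\ln(T))$ per trial and space $\mathcal{O}(N)$, such that for all $X^*\in\mathcal{X}$:
\begin{equation}\label{old}
\E\left(\sum_{t=1}^T\ell^t(X^t)\right)\in\mathcal{O}\left(\ln(T)\sum_{t=1}^T\ell^t(X^*)+|X^*|(C+D)\ln(T)\sqrt{\ln(N)T}\right).
\end{equation}
Here $T\geq2$ is understood, as the right hand side vanishes at $T=1$.

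Let $M:=\min\{T,\log_2(2N)\}$. We will give an algorithm, using time $\mathcal{O}(N)$ per trial and space $\mathcal{O}(N)$, such that for all $T\geq1$ and all $X^*\in\mathcal{X}$:
\begin{equation}\label{new}
\E\left(\sum_{t=1}^T\ell^t(X^t)\right)\leq(1+2\ln T)\left(\sum_{t=1}^T\ell^t(X^*)+|X^*|(C+D)M\right)+4(C+D)\,.
\end{equation}
This implies Equation~\eqref{old}. Indeed, for $N,T\geq2$ we have $1+2\ln T\leq4\ln T$ and
$$2\leq M\leq\sqrt{T\log_2(2N)}\leq\sqrt{3T\ln N}\,,$$
whilst for $N=1$ there is only one action, so $X^t=X^*$ on every trial.

\section{The Algorithm}\label{algsec}

Algorithm~\ref{alg} gives our algorithm $\wfl$ (``Winnow for Facility Location'') in the three-method format of~\cite{PHVWH}. The method $\mathbf{initialise}$ is run once. On trial $t$, Learner obtains $X^t$ from $\mathbf{play}$ and then calls $\mathbf{update}(\bs{c}^t,\bs{d}^t)$.

\begin{algorithm}[ht]
\caption{$\wfl(N,C,D)$}\label{alg}
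\begin{algorithmic}
\STATE $\mathbf{initialise}$:
\STATE \qquad $\bullet$ For $i\in[N]$: $w_i\la1/N$
\STATE
\STATE $\mathbf{play}$:
\STATE \qquad $\bullet$ Draw $S\subseteq[N]$, including each $i$ independently with probability $\min\{1,w_i\}$
\STATE \qquad $\bullet$ $\mathbf{return}$ $S$ if $S\neq\emptyset$, and $\{1\}$ otherwise
\STATE
\STATE $\mathbf{update}(\bs{c},\bs{d})$:
\STATE \qquad $\bullet$ $r\la\min_{i\in S}d_i$ if $S\neq\emptyset$, and $r\la C+D$ otherwise
\STATE \qquad $\bullet$ For $i\in[N]$: $b_i\la\max\{0,r-d_i\}$
\STATE \qquad $\bullet$ For $i\in[N]$: $w_i\la w_i\,2^{(b_i-c_i)/(C+D)}$
\end{algorithmic}
\end{algorithm}

The number $r$ is the connection cost of the drawn set $S$. An empty draw is charged $C+D$, which covers the whole loss of playing $\{1\}$. The number $b_i$ is the amount by which $r$ would have fallen had site $i$ been added to $S$. A weight therefore grows exactly when its site would have saved more than it cost.

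Each method makes a constant number of passes over the sites, so the time per trial and the space are both $\mathcal{O}(N)$. No method refers to $T$ or to the size of a comparator set.

\section{Conclusions}\label{conc}

The loss bound of~\cite{PHVWH} follows from one multiplicative update and the two counting arguments familiar from Winnow. The same proof shows that the $\sqrt{T}$ in its additive term is unnecessary. Our update uses the costs of all sites, and $S$ is drawn afresh on each trial, so we do not address the bandit and migration-cost variants proposed in~\cite{PHVWH}.

\appendix

\section{The Analysis of the Algorithm}\label{analysis}

Dividing all costs and cost bounds by $C+D$ leaves the algorithm's choices unchanged and scales both sides of Equation~\eqref{new} equally. We therefore assume from now on that $C+D=1$.

Let $\bs{w}^t$ be the weight vector at the start of trial $t$, and let $S^t$, $r^t$ and $\bs{b}^t$ be the values of $S$, $r$ and $\bs{b}$ on that trial. Then $c^t_i$, $d^t_i$, $r^t$ and $b^t_i$ all lie in $[0,1]$, and
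$$w^1_i=1/N\,,\qquad b^t_i=\max\{0,r^t-d^t_i\}\,,\qquad w^{t+1}_i=w^t_i\,2^{b^t_i-c^t_i}\,.$$

The first theorem bounds the connection costs, whatever the outcome of the draws.

\begin{theorem}\label{connect}
For all $X^*\in\mathcal{X}$ we have:
$$\sum_{t=1}^Tr^t\leq\sum_{t=1}^T\ell^t(X^*)+|X^*|M\,.$$
\end{theorem}

The second bounds the opening costs in terms of the connection costs.

\begin{theorem}\label{open}
We have:
$$\E\left(\sum_{t=1}^T\sum_{i\in S^t}c^t_i\right)\leq2\ln(T)\,\E\left(\sum_{t=1}^Tr^t\right)+4\,.$$
\end{theorem}

Together they give the main result.

\begin{theorem}\label{main}
$\wfl(N,C,D)$ satisfies Equation~\eqref{new} for all $T\geq1$ and all $X^*\in\mathcal{X}$.
\end{theorem}

\section{Proofs}\label{proofs}

\subsection{Proof of Theorem \ref{connect}}

If $w^t_i<1$ then $w^{t+1}_i<2$, because a weight at most doubles. If $w^t_i\geq1$ then $i\in S^t$, so $r^t\leq d^t_i$, so $b^t_i=0$ and the weight does not grow. By induction, no weight ever exceeds $2$. Hence, for every site $i$:
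$$\sum_{t=1}^T(b^t_i-c^t_i)=\log_2\left(Nw^{T+1}_i\right)\leq\log_2(2N)\,.$$
Each term of this sum is at most $1$, so the sum is also at most $T$, and therefore at most $M$.

On trial $t$, let $j$ be a site of $X^*$ with the smallest connection cost. Since all savings are non-negative:
$$r^t\leq d^t_j+b^t_j\leq d^t_j+\sum_{i\in X^*}b^t_i=\ell^t(X^*)+\sum_{i\in X^*}(b^t_i-c^t_i)\,.$$
Summing over $t$ proves the theorem.
\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{open}}

For $b,c\in[0,1]$, convexity gives $2^b\leq1+b$ and $2^{-c}\leq1-c/2$, so $2^{b-c}\leq1+b-c/2$. On trial $t$ the total weight therefore increases by at most $\bs{w}^t\cdot\bs{b}^t-\frac12\bs{w}^t\cdot\bs{c}^t$. It starts at $1$ and stays positive, so:
\begin{equation}\label{total}
\sum_{t=1}^T\bs{w}^t\cdot\bs{c}^t\leq2+2\sum_{t=1}^T\bs{w}^t\cdot\bs{b}^t\,.
\end{equation}

Now fix $t$. Let $\E_t$ and $\Prob_t$ denote expectation and probability conditional on everything before the draw of $S^t$, so that $\bs{w}^t$, $\bs{c}^t$ and $\bs{d}^t$ are fixed. For $s\in[0,1)$ let $W(s):=\sum_{i:\,d^t_i\leq s}w^t_i$. We have $r^t>s$ exactly when none of the sites in this sum is drawn, so:
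$$\Prob_t(r^t>s)=\prod_{i:\,d^t_i\leq s}\max\{0,1-w^t_i\}\leq e^{-W(s)}\,.$$
Write $r^t=\int_0^1\ind{s<r^t}\,ds$ and $b^t_i=\int_0^1\ind{d^t_i\leq s<r^t}\,ds$. Using $x\leq e^x$ and then the bound above, we obtain:
\begin{align}
\notag\E_t\left(\bs{w}^t\cdot\bs{b}^t-r^t\ln T\right)&=\int_0^1\left(W(s)-\ln T\right)\Prob_t(r^t>s)\,ds\\
\label{level}&\leq\int_0^1e^{W(s)-\ln T}\,e^{-W(s)}\,ds=\frac1T\,.
\end{align}

Site $i$ is drawn with conditional probability at most $w^t_i$, so $\E_t\left(\sum_{i\in S^t}c^t_i\right)\leq\bs{w}^t\cdot\bs{c}^t$. Taking expectations and applying Equations~\eqref{total} and~\eqref{level} in turn gives:
$$\E\left(\sum_{t=1}^T\sum_{i\in S^t}c^t_i\right)\leq2+2\,\E\left(\sum_{t=1}^T\bs{w}^t\cdot\bs{b}^t\right)\leq4+2\ln(T)\,\E\left(\sum_{t=1}^Tr^t\right).$$
\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{main}}

On every trial we have $\ell^t(X^t)\leq r^t+\sum_{i\in S^t}c^t_i$. This is an equality when $S^t\neq\emptyset$, and otherwise it reads $c^t_1+d^t_1\leq1$. Theorem~\ref{open} now gives:
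$$\E\left(\sum_{t=1}^T\ell^t(X^t)\right)\leq(1+2\ln T)\,\E\left(\sum_{t=1}^Tr^t\right)+4\,.$$
Bounding $\sum_tr^t$ by Theorem~\ref{connect} yields Equation~\eqref{new}.
\hfill$\blacksquare$

\end{document}
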